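# MINIMAX TESTING OF AN ARBITRARY RANDOM WALK AGAINST NONLINEAR STATIONARY ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

We determine how many observations are needed to distinguish a random walk with a completely unknown increment distribution from a nonlinear stationary time series. The main tool is a new inequality. For every walk with $T$ exchangeable increments, the lag-one autocorrelation of the normal scores of its levels is at most $r$ with probability at most $\{\sqrt{(1+r)/2}+o(1)\}^T$, uniformly in the increment distribution. The Gaussian walk attains this rate. The inequality leads to a permutation test that is valid in finite samples and asymptotically minimax. Against stationary Markov chains with continuous marginal distribution and maximal correlation at most $\rho$, the sample size needed for level $\alpha$ and fixed power is asymptotic to $2\log(1/\alpha)/\log\{2/(1+\rho)\}$ as $\alpha\to0$, uniformly in $0\le\rho<1$. A simple Gaussian linear problem needs just as many observations. We also find the whole minimax trade-off between the two error exponents for autoregressions that have Gaussian errors, contract toward some point at a fixed rate $\rho$, and have a stationary or suitably light-tailed start. There the smallest sum of error probabilities is $\{(3+\rho)/4\}^{T/2+o(T)}$.

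**1. Introduction.** Tests for a unit root go back to Dickey and Fuller (1979), and their optimality in linear autoregressions is well understood. Elliott, Rothenberg and Stock (1996) found the Gaussian power envelope. Jansson (2008) and Zhou, van den Akker and Werker (2019) treated an unknown smooth error density with finite variance. Tests against particular nonlinear families include those of Kapetanios, Shin and Snell (2003) and Park and Shintani (2016). Rank tests have been based on the levels of the series [Granger and Hallman (1991)] and on its increments [Breitung and Gouriéroux (1997), Hallin, van den Akker and Werker (2011)].

Gao, King, Lu and Tjøstheim (2009) posed the problem without a parametric alternative. In the model

$$X_t=g(X_{t-1})+u_t,\qquad t=1,\dots,T,\tag{1.1}$$

with i.i.d. errors, they test $g(x)=x$ against an unknown $g$ that makes the series stationary. They use a kernel statistic, assume a smooth symmetric error density with four moments, and leave its optimal tuning open. Wang and Phillips (2012) developed the limit theory of such statistics for more general integrated and near-integrated regressors.

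These two papers give null limits and sufficient conditions for consistency. They do not say how well any test can do, or how much is lost by leaving $g$ and the error distribution unspecified. We answer both questions when the error probabilities are small. To our knowledge, the following results are new.

(i) We prove a sharp large deviation inequality for the normal-scores autocorrelation that holds for all walks with exchangeable increments (Theorem 2.1). No moments, density, symmetry or recurrence are assumed.

(ii) We construct a test without tuning parameters that is valid at every sample size and consistent against every stationary ergodic process with continuous marginal distribution (Theorem 3.1).

(iii) Against stationary Markov chains with continuous marginal distribution and maximal correlation at most $\rho$, the test attains the minimax sample size, with the exact constant, when either error probability tends to zero and the other is fixed (Theorem 3.2). This holds uniformly as $\rho\uparrow1$. At small levels, nothing is lost to first order relative to a Gaussian linear problem.

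(iv) For model (1.1) with Gaussian errors, a fixed contraction rate and a mild condition on $X_0$, the same test attains the entire minimax curve of error exponents (Theorem 3.3). The curve coincides with that of the Gaussian linear model.

The ranks of the levels of a random walk are not distribution-free, and no central limit theorem holds uniformly over increment distributions. Our proof of (i) instead counts orderings of the increments. It uses the injectivity of the sweep map of Armstrong, Loehr and Warrington (2015), due to Thomas and Williams (2018), together with the Prékopa–Leindler inequality. The way we combine two monotone rearrangements was suggested by Rioul's (2017) proof of the entropy power inequality. The statistic is the van der Waerden autocorrelation, which is classical in testing for white noise [Hallin, Ingenbleek and Puri (1985)].

Section 2 proves the inequality. Section 3 describes the test and establishes its optimality. Section 4 gives examples and Section 5 concludes. Technical lemmas are in the Appendix.

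**2. A nonparametric unit root statistic.** We observe $X_0,\dots,X_T$ and put $N=T+1$. The letter $C$ denotes absolute constants, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

ASSUMPTION 2.1 (The null hypothesis $H_0$). The increments $X_t-X_{t-1}$, $1\le t\le T$, are exchangeable.

REMARK 2.1. This includes model (1.1) with $g(x)=x$, any $X_0$ and any error distribution. That distribution may have atoms, a drift or no mean, and it may change with $T$. All our lower bounds use only i.i.d. Gaussian increments.

Let $R_t$ be the rank of $X_t$ among $X_0,\dots,X_T$, with ties broken by time order. Put $z_i=\Phi^{-1}\{(i-1/2)/N\}$, $Z_t=z_{R_t}$ and $Z_{-1}=Z_T$. Our statistic is

$$\widehat r_T=\frac1N\sum_{t=0}^T Z_{t-1}Z_t .\tag{2.1}$$

By Lemma A.2, $\sum z_i^2\le N$, so $|\widehat r_T|\le1$. Define $\delta_T=(\log^2N/N)^{1/3}\le1$ and

$$\lambda(r,\rho)=\frac12\log\frac{1-2r\rho+\rho^2}{1-r^2},\qquad \kappa(r)=\lambda(r,1)=\frac12\log\frac2{1+r}.\tag{2.2}$$

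The function $\lambda$ is the familiar rate function of the sample autocorrelation of a Gaussian AR(1) process [Bercu, Gamboa and Rouault (1997)].

THEOREM 2.1. (i) *There is an absolute constant $C_0$ such that, under Assumption 2.1, for all $T\ge1$ and $-1\le r\le1$,*

$$P(\widehat r_T\le r)\le\Bigl(\sqrt{\tfrac{1+r}2}+C_0\delta_T\Bigr)^T.\tag{2.3}$$

(ii) *If the increments are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, then $T^{-1}\log P(\widehat r_T\le r)\to-\kappa(r)$ for each $-1<r<1$.*

Thus, on the exponential scale, no random walk imitates a stationary series in its normal-scores autocorrelation more often than the Gaussian walk does.

PROOF. We prove (i) in four steps.

*Step 1: reduction to a cycle.* By conditioning, we may take the increments to be $T$ fixed labelled numbers in uniformly random order. Adding a small positive constant to all of them changes no rank in any order. We may therefore assume that no nonempty subset of them sums to zero.

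Append the closing step $X_0-X_T$, and label the resulting $N$ steps so that $v_1\le\dots\le v_N$. They sum to zero, and no nonempty proper subset does. The $T!$ orders correspond one-to-one to the $N$-cycles $\pi$, where $\pi(j)$ is the step following step $j$. If $x_j$ is the level at which step $j$ starts, then $x_{\pi(j)}=x_j+v_j$.

*Step 2: rounding.* Put $\delta=\delta_T$. For $a\in\delta\mathbb Z$, round every score in $I_a=[a-\delta/2,a+\delta/2)$ to $a$. Let $\mathcal A$ be the set of rounded scores, let $k=|\mathcal A|$, and let $m_a$ be the number of scores rounded to $a$. These quantities are nonrandom. Write $a_j$ and $b_j$ for the rounded scores of the start and the end of step $j$.

By Lemma A.1, the ranking of the starting levels determines $\pi$, and so does the ranking of the end levels. At most $\prod m_a!$ rankings give the same word of rounded scores. Hence, for every $w\in\mathcal A^N$,

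$$P\{(a_j)=w\}\le q,\qquad P\{(b_j)=w\}\le q,\qquad q=\frac{\prod_a m_a!}{T!}.\tag{2.4}$$

*Step 3: monotone sets.* Call $\Gamma\subset\mathcal A^2$ *monotone* if $(a-a')(b-b')\ge0$ for any two of its points $(a,b)$ and $(a',b')$. Let $\Gamma_j$ be the set of pairs that occur as $(a_i,b_i)$ for some $i\le j$ and also for some $i\ge j$. It contains $(a_j,b_j)$.

The set $\Gamma_j$ is monotone. Otherwise there would be $i\le j\le l$ with $a_i<a_l$ and $b_i>b_l$. But $a_i<a_l$ gives $x_i<x_l$, and $v_i\le v_l$, so $x_i+v_i<x_l+v_l$ and $b_i\le b_l$.

The family $(\Gamma_1,\dots,\Gamma_N)$ is determined by the first and last occurrence, if any, of each of the $k^2$ pairs. It therefore takes at most $N^{2k^2}$ values.

*Step 4: counting.* Put $s=\sqrt{(1+r)/2}+\delta/2$. On the event $\{\widehat r_T\le r\}$ we have $\sum_t(Z_{t-1}+Z_t)^2/4\le N(1+r)/2$. By the triangle inequality,

$$\sum_{j=1}^N\frac{(a_j+b_j)^2}4\le Ns^2 .$$

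Lemma A.3 assigns to each nonempty monotone set $\Gamma$ two probability vectors $f_\Gamma,h_\Gamma$ on $\mathcal A$. On the same event they satisfy

$$\Bigl\{\prod_j f_{\Gamma_j}(a_j)\prod_jh_{\Gamma_j}(b_j)\Bigr\}^{1/2}\ge\vartheta:=\Bigl(\frac{\delta e^{-1/2}}{\sqrt{2\pi}\,s+\delta}\Bigr)^N.$$

So at least one of the two products is at least $\vartheta$. For a fixed family $(\Gamma_j)$, each product is a probability distribution on $\mathcal A^N$, and at most $1/\vartheta$ words can have mass at least $\vartheta$. A union bound, (2.4) and Lemma A.2 now give

$$P(\widehat r_T\le r)\le\frac{2N^{2k^2}q}{\vartheta}\le e^{CN\delta}\Bigl(s+\frac{\delta}{\sqrt{2\pi}}\Bigr)^N\le\Bigl(\sqrt{\tfrac{1+r}2}+C_0\delta\Bigr)^N .$$

The exponent may be replaced by $T$, since (2.3) is trivial when its base exceeds one. This proves (i).

For (ii) and for later use, let $Q_r$ be the stationary Gaussian AR(1) law with coefficient $r$ and $N(0,1)$ marginals. For $0<\rho\le1$, let $P_{r,\rho}$ be the Gaussian AR(1) law with coefficient $\rho$ and error variance $1-2r\rho+\rho^2$. We take it stationary if $\rho<1$ and started from $N(0,1)$ if $\rho=1$. By the ergodic theorem, $T^{-1}\log(dQ_r/dP_{r,\rho})\to\lambda(r,\rho)$ in $Q_r$-probability. Thus, for statistics $0\le\phi_T\le1$ and along any subsequence,

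$$\liminf E_{Q_r}\phi_T>0\quad\Longrightarrow\quad E_{P_{r,\rho}}\phi_T\ge e^{-T\lambda(r,\rho)+o(T)}.\tag{2.5}$$

If $-1<r'<r$, then $Q_{r'}(\widehat r_T\le r)\to1$ by Lemma A.4. Hence $P_{r',1}(\widehat r_T\le r)\ge e^{-T\kappa(r')+o(T)}$. The law of $\widehat r_T$ under a centered Gaussian walk does not depend on the variance or on $X_0$. Letting $r'\uparrow r$ and using (i) proves (ii). □

**3. Permutation scheme and minimax theory.** The error term in (2.3) is too large to detect coefficients very close to one. However, a subsampled random walk is again a random walk, and (2.3) does not depend on the increment distribution. We can therefore apply it at every time scale.

*Permutation scheme:*

- For $\ell=1,2,4,\dots$ with $\ell\le T$, put $n_\ell=\lfloor T/\ell\rfloor$. Compute the statistic (2.1) from $X_0,X_\ell,\dots,X_{n_\ell\ell}$, and call it $\widehat r^{(\ell)}$.
- Permute the $n_\ell$ increments of this series uniformly at random, cumulate them, and recompute the statistic. Let $p_\ell$ be the conditional probability, given the data, that the result is at most $\widehat r^{(\ell)}$.
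- Put $\widehat p=\min_\ell 2n_\ell p_\ell$, and reject $H_0$ at level $\alpha$ when $\widehat p\le\alpha$.

Theorem 2.1 applies to the permuted increments conditionally on the data. Since $(2n)^{1/n}\le1+C\delta_n$, for every data set and every $\ell$ we have

$$\widehat p\le\Bigl(\sqrt{\tfrac{1+\widehat r^{(\ell)}}2}+C\delta_{n_\ell}\Bigr)^{n_\ell}.\tag{3.1}$$

The constant $C_0$ is not needed to carry out the test. We consider two classes of alternatives.

ASSUMPTION 3.1 (The class $\mathcal M(\rho)$, $0\le\rho<1$). We have $X_t=\psi(S_t)$, where $\psi$ is measurable and $\{S_t\}$ is a stationary Markov chain on any state space. The distribution function of $X_0$ is continuous. For all square integrable $f$,

$$\operatorname{Var}E\{f(S_1)\mid S_0\}\le\rho^2\operatorname{Var}f(S_0).\tag{3.2}$$

ASSUMPTION 3.2 (The class $\mathcal G(\rho)$, $0<\rho<1$). Model (1.1) holds with $u_t=\sigma\varepsilon_t$, where $\sigma>0$ and the $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of $X_0$. The function $g$ is measurable, and for some $\mu$,

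$$|g(x)-\mu|\le\rho|x-\mu|\ \text{ for all }x,\qquad E\exp\Bigl\{\frac{\rho(1-\rho)(X_0-\mu)^2}{2\sigma^2}\Bigr\}\le2.\tag{3.3}$$

REMARK 3.1. Condition (3.2) says that the maximal correlation of $S_0$ and $S_1$ is at most $\rho$. For a Gaussian AR(1) process, the maximal correlation is the absolute value of the coefficient. The class $\mathcal M(\rho)$ allows conditional heteroscedasticity, hidden states and arbitrarily heavy tails, and it does not require reversibility. Subsampling at lag $\ell$ maps $\mathcal M(\rho)$ into $\mathcal M(\rho^\ell)$.

REMARK 3.2. Assumption 3.2 requires no continuity of $g$, so it covers threshold models that satisfy its first inequality. Its moment condition holds for $X_0=\mu$ and for every stationary solution. To see the latter, take $\mu=0$, $\sigma=1$, $\omega=\rho(1-\rho)$ and $Y_t=\exp(\omega X_t^2/2)$. Since $1-\omega\ge\rho$,

$$E(Y_t\mid X_{t-1})\le(1-\omega)^{-1/2}Y_{t-1}^{\rho}\le e^{(1-\rho)/2}Y_{t-1}^\rho .$$

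Jensen's inequality gives $E(Y_t\mid X_0)\le e^{1/2}Y_0^{\rho^t}$. Truncating and letting $t\to\infty$ yields $EY_0\le e^{1/2}$ under stationarity.

For a stationary process with continuous marginal distribution function $F$, put

$$\zeta_t=\Phi^{-1}\{F(X_t)\},\qquad r_0=E\zeta_0\zeta_1 .$$

THEOREM 3.1. (i) *Under Assumption 2.1, $P(\widehat p\le\alpha)\le\alpha$ for all $T\ge1$ and $0<\alpha<1$.*

(ii) *If $\{X_t\}$ is stationary and ergodic with continuous marginal distribution, then almost surely*

$$\liminf_{T\to\infty}\ T^{-1}\log(1/\widehat p)\ge\kappa(r_0)>0 .$$

Let $T^*(\alpha,\beta,\rho)$ be the smallest $T$ for which some test, possibly randomized, has level $\alpha$ on $H_0$ and power at least $1-\beta$ throughout $\mathcal M(\rho)$. The test may depend on $\rho$. Let $\widehat T(\alpha,\beta,\rho)$ be the smallest sample size from which onward the test $\{\widehat p\le\alpha\}$ has this power. By Theorem 3.1(i), $T^*\le\widehat T$.

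THEOREM 3.2. (i) *Fix $0<\beta<1$. As $\alpha\to0$, uniformly in $0\le\rho<1$,*

$$T^*\sim\widehat T\sim\frac{\log(1/\alpha)}{\kappa(\rho)}=\frac{2\log(1/\alpha)}{\log\{2/(1+\rho)\}}.$$

*The lower bound already holds for testing the single law $P_{\rho,1}$ against the single law $Q_\rho$.*

(ii) *Fix $0<\alpha<1$ and $0<\rho_0<1$. As $\beta\to0$, uniformly in $\rho_0\le\rho<1$,*

$$T^*\sim\widehat T\sim\frac{\log(1/\beta)}{\log(1/\rho)}.$$

(iii) *For all $0<\alpha,\beta\le1/4$ and $1/2\le\rho<1$,*

$$C^{-1}\,\frac{\log\{1/(\alpha\beta)\}}{1-\rho}\le T^*\le\widehat T\le C\,\frac{\log\{1/(\alpha\beta)\}}{1-\rho}.$$

By (iii), both error probabilities can tend to zero against $\mathcal M(\rho_T)$ exactly when $T(1-\rho_T)\to\infty$. This is the detection boundary of the Gaussian linear model. Near the unit root, the sample size in (i) is approximately $4\log(1/\alpha)/(1-\rho)$.

For the class $\mathcal G(\rho)$ we can also let both errors decay exponentially. In the next theorem, the size of a test is its supremum over $H_0$, and its type II error is the supremum over $\mathcal G(\rho)$.

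THEOREM 3.3. *Fix $0<\rho<r<1$.*

(i) *The tests $\{\widehat r_T\le r\}$ and $\{\widehat p\le e^{-T\kappa(r)}\}$ both have size at most $e^{-T\kappa(r)+o(T)}$ and type II error at most $e^{-T\lambda(r,\rho)+o(T)}$.*

(ii) *Every sequence of tests with size at most $e^{-T\kappa(r)+o(T)}$ has type II error at least $e^{-T\lambda(r,\rho)+o(T)}$. This remains true if only Gaussian random walks and Gaussian linear autoregressions are considered.*

(iii) *The infimum over all tests of the size plus the type II error is*

$$\Bigl(\frac{3+\rho}4\Bigr)^{T/2+o(T)}.$$

*This rate is attained by rejecting when $\widehat r_T\le(1+\rho)/2$.*

REMARK 3.3. Let $G_n(r)$ be the supremum of $P(\widehat r_n\le r)$ over $H_0$. Replacing $p_\ell$ by $G_{n_\ell}(\widehat r^{(\ell)})$ preserves validity and (3.1), and hence all three theorems. The resulting test depends only on the ranks. It is therefore also valid for the nonlinear null hypothesis that $X_t$ is an unknown strictly increasing function of a random walk.

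PROOF OF THEOREM 3.1. Under $H_0$, the increments of each subsampled series are exchangeable, so $P(p_\ell\le x)\le x$. Since $\sum_\ell1/(2n_\ell)\le1$, a union bound gives (i).

The first inequality in (ii) follows from (3.1) with $\ell=1$ and Lemma A.4. If $r_0=1$, then $\zeta_1=\zeta_0$ almost surely. Ergodicity would then force the standard normal variable $\zeta_0$ to be constant. Hence $r_0<1$ and $\kappa(r_0)>0$. □

PROOF OF THEOREM 3.2. We use the bounds $(1-\rho)/4\le\kappa(\rho)\le(1-\rho)/2$, valid for $0\le\rho<1$.

*Upper bound in* (i). Fix $\eta>0$. We have $\kappa(x)/\log(1/x)\to1/4$ as $x\uparrow1$. So there is $\epsilon\in(0,1)$ such that this ratio varies by a factor of at most $1+\eta$ on $[(1-\epsilon)^2,1)$.

Let $\ell$ be the least power of two with $\bar\rho:=\rho^\ell\le1-\epsilon$. Either $\ell=1$, or both $\rho$ and $\bar\rho$ exceed $(1-\epsilon)^2$. In both cases $\ell\kappa(\rho)\le(1+\eta)\kappa(\bar\rho)$.

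Suppose that $T\kappa(\rho)\ge(1+\eta)^2\log(1/\alpha)$, and put $n=\lfloor T/\ell\rfloor$. Then

$$(n+1)\kappa(\bar\rho)\ge(1+\eta)\log(1/\alpha).$$

In particular, $n\to\infty$ uniformly as $\alpha\to0$. The subsampled series lies in $\mathcal M(\bar\rho)\subset\mathcal M(1-\epsilon)$. By Lemma A.4, $\widehat r^{(\ell)}\le\bar\rho+o_P(1)$, uniformly in $\rho$ and in the alternative. Then (3.1) gives

$$\log(1/\widehat p)\ge n\{\kappa(\bar\rho)-o_P(1)\}.$$

Since $\kappa(\bar\rho)\ge\kappa(1-\epsilon)>0$, the power tends to one uniformly.

*Lower bound in* (i). The law $Q_\rho$ belongs to $\mathcal M(\rho)$, and $P_{\rho,1}$ satisfies $H_0$. Under $Q_\rho$, write $X_t=\rho X_{t-1}+\sqrt{1-\rho^2}\,\varepsilon_t$. The log likelihood ratio is

$$\Lambda=\log\frac{dQ_\rho}{dP_{\rho,1}}=T\kappa(\rho)+\frac{1-\rho}4\sum_{t=1}^T(X_{t-1}^2-\varepsilon_t^2)-\frac{\sqrt{1-\rho^2}}2\sum_{t=1}^TX_{t-1}\varepsilon_t .$$

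Since $\operatorname{Var}\sum X_{t-1}^2\le4T/(1-\rho)$, we have $E\Lambda=T\kappa(\rho)$ and $\operatorname{Var}\Lambda\le CT\kappa(\rho)$.

For any $x$, a level $\alpha$ test has power at most $\alpha e^x+Q_\rho(\Lambda>x)$. Suppose that $T\kappa(\rho)\le(1-2\eta)\log(1/\alpha)$, and take $x=(1-\eta)\log(1/\alpha)$. By Chebyshev's inequality, the power is at most

$$\alpha^\eta+\frac{C}{\eta^2\log(1/\alpha)},$$

which tends to zero. This proves (i).

*Upper bounds in* (ii) *and* (iii). Now let $\ell$ be the least power of two with $\bar\rho:=\rho^\ell\le1/2$. Then

$$\min(\rho,1/4)\le\bar\rho\le1/2,\qquad \ell=\frac{\log(1/\bar\rho)}{\log(1/\rho)}.$$

Given $0<\eta\le1/4$, take $\epsilon$ from Lemma A.5. By (3.1), there is a constant $C_\eta$ such that $\widehat r^{(\ell)}\le1-\epsilon$ implies rejection whenever $n=\lfloor T/\ell\rfloor\ge C_\eta\log(e/\alpha)$. For such $n$, Lemma A.5 bounds the type II error by $(\bar\rho+\eta)^n$. Hence

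$$\widehat T\le\frac{\log(1/\bar\rho)}{\log(1/\rho)}\Bigl[1+\max\Bigl\{C_\eta\log\frac e\alpha,\ \frac{\log(1/\beta)}{\log\{1/(\bar\rho+\eta)\}}\Bigr\}\Bigr].$$

Letting $\beta\to0$ and then $\eta\to0$ gives the upper bound in (ii). Taking $\eta=1/4$ gives the upper bound in (iii).

*Lower bounds in* (ii) *and* (iii). We use a variant of the holding chain that is extremal in León and Perron (2004). Let $X_0$ be uniform on $[0,1)$. At each step, with probability $\rho$ add an independent $N(0,\sigma^2)$ variable modulo one, and otherwise draw a new uniform value. Convolution is a contraction, so this chain belongs to $\mathcal M(\rho)$.

With probability $\rho^T$, no new value is drawn. Given this event, the path agrees with a Gaussian random walk, except with a probability that vanishes as $\sigma\to0$. Every level $\alpha$ test therefore has worst-case type II error at least $(1-\alpha)\rho^T$. Thus

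$$T^*\ge\frac{\log\{(1-\alpha)/\beta\}}{\log(1/\rho)},$$

which completes (ii). In the range of (iii), it gives $T^*\ge\log(1/\beta)/\{4(1-\rho)\}$.

Finally, apply the data processing inequality to $Q_\rho$, $P_{\rho,1}$ and a test with level $\alpha\le1/4$ and power at least $3/4$. It gives

$$T\kappa(\rho)\ge\tfrac34\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).$$

The last two bounds prove (iii). □

PROOF OF THEOREM 3.3. Put $V=1-2r\rho+\rho^2$. We first show that, throughout $\mathcal G(\rho)$,

$$P(\widehat r_T>r)\le4V^{-T/2}\bigl(\sqrt{1-r^2}+C\delta_T\bigr)^T.\tag{3.4}$$

We may take $\mu=0$ and $\sigma=1$. Condition on $X_0$, put $\omega=\rho(r-\rho)$, and define

$$B=\Bigl\{\sum_{t=1}^T\varepsilon_t^2+\omega X_0^2\ge V\sum_{t=1}^TX_t^2\Bigr\}.$$

The conditional density of $(X_1,\dots,X_T)$ is $(2\pi)^{-T/2}\exp(-\sum\varepsilon_t^2/2)$. On $B$, it is at most $e^{\omega X_0^2/2}V^{-T/2}$ times the density of an i.i.d. $N(0,1/V)$ sample. Under the latter law, each value of $(R_0,\dots,R_T)$ has probability at most $1/T!$. Lemma A.6 therefore gives

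$$P(\widehat r_T>r,\ B\mid X_0)\le e^{\omega X_0^2/2}V^{-T/2}\bigl(\sqrt{1-r^2}+C\delta_T\bigr)^T.\tag{3.5}$$

To treat the complement of $B$, set

$$D=\frac V{1-r^2},\qquad \xi=\frac{D(r-\rho)}\rho,\qquad \theta=\frac{Dr}\rho-1=\frac{(r-\rho)(1-r\rho)}{\rho(1-r^2)}>0 .$$

Direct calculation shows that

$$1+\theta-\xi=D,\qquad \xi(1-r\rho)=\theta V,\qquad \xi r\rho=(1+\theta)\omega .$$

A Gaussian integral and (3.3) give

$$E\bigl\{e^{(\xi X_t^2-\theta\varepsilon_t^2)/2}\mid X_0,\dots,X_{t-1}\bigr\}=D^{-1/2}\exp\Bigl\{\frac{\xi r\,g(X_{t-1})^2}{2\rho}\Bigr\}\le D^{-1/2}e^{\xi r\rho X_{t-1}^2/2}.$$

Consequently

$$W=D^{T/2}\exp\Bigl\{\frac12\sum_{t=1}^T(\xi X_t^2-\xi r\rho X_{t-1}^2-\theta\varepsilon_t^2)\Bigr\}$$

satisfies $E(W\mid X_0)\le1$. The sum in the exponent is at least

$$\theta\Bigl(V\sum_{t=1}^TX_t^2-\sum_{t=1}^T\varepsilon_t^2\Bigr)-(1+\theta)\omega X_0^2,$$

and on $B^c$ this exceeds $-\omega X_0^2$. By Markov's inequality,

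$$P(B^c\mid X_0)\le e^{\omega X_0^2/2}D^{-T/2}.$$

Add this to (3.5) and integrate over $X_0$, using $\omega\le\rho(1-\rho)$ and (3.3). This proves (3.4).

Theorem 2.1 and (3.4) prove (i) for the first test. The second test has the stated size by Theorem 3.1. For any $r'\in(\rho,r)$ and large $T$, (3.1) shows that it rejects whenever $\widehat r_T\le r'$. Apply (3.4) at $r'$ and let $r'\uparrow r$.

For (ii), let $\phi_T$ have the stated size and take $r'\in(r,1)$. Since $\kappa(r')<\kappa(r)$, applying (2.5) to the null law $P_{r',1}$ forces $E_{Q_{r'}}\phi_T\to0$. Now apply (2.5) to $1-\phi_T$ and the law $P_{r',\rho}\in\mathcal G(\rho)$. The type II error is at least $e^{-T\lambda(r',\rho)+o(T)}$. Let $r'\downarrow r$.

At $r=(1+\rho)/2$, both $\kappa(r)$ and $\lambda(r,\rho)$ equal $\frac12\log\{4/(3+\rho)\}$. Since the proof of (ii) also works along subsequences, (iii) follows from (i) and (ii). □

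**4. Examples.** The examples in this section are analytical.

EXAMPLE 4.1 (Contractive autoregressions). Let $g$ in (1.1) be Lipschitz with constant $L<1$. Suppose that the errors have an absolutely continuous density with finite Fisher information $J$, and that

$$\operatorname{Var}h(u_1)\le c_PE\,h'(u_1)^2$$

for all Lipschitz $h$. In the stationary solution, $X_0$ is a function of $u_0,u_{-1},\dots$ with Lipschitz constant $L^j$ in $u_{-j}$. By tensorization, $Y=g(X_0)$ satisfies the same Poincaré inequality with constant $c_Y=c_PL^2/(1-L^2)$.

For bounded $f$, put $h(y)=Ef(y+u_1)$. The Cauchy–Schwarz inequality gives $h'(y)^2\le J\operatorname{Var}f(y+u_1)$. Hence

$$\operatorname{Var}h(Y)\le c_YJ\{\operatorname{Var}f(X_1)-\operatorname{Var}h(Y)\}.$$

The stationary solution therefore lies in $\mathcal M(\rho)$ with $\rho^2=c_YJ/(1+c_YJ)$. For the Gaussian case of this bound, see Klartag and Ordentlich (2024).

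With Gaussian errors, $c_PJ=1$ and $\rho=L$. The stationary $L$-Lipschitz autoregressions with Gaussian errors thus lie in both $\mathcal M(L)$ and $\mathcal G(L)$, and they include the linear ones. Theorems 3.2(i) and 3.3 give the exact minimax constants for this subclass of (1.1) as well.

EXAMPLE 4.2 (The Dickey–Fuller coefficient test). No bound like (2.3) holds for the least squares coefficient $\widehat\theta=\sum X_tX_{t-1}/\sum X_{t-1}^2$. Let $T\ge2$ and $X_0=0$. Let each increment be $1$ or $-1$ with probability $1/(2T)$ each, and zero otherwise. With probability

$$(T-1)(2T)^{-2}(1-1/T)^{T-2}\ge\frac1{8eT},$$

the path is a single upward spike, and then $\widehat\theta=0$.

A test $\{\widehat\theta\le c\}$ with nonrandom $c\ge0$ can therefore have level $\alpha$ on $H_0$ only if $T\ge1/(8e\alpha)$. With $c<0$, it is inconsistent against $Q_\rho$ for $\rho>0$. By contrast, the sample size in Theorem 3.2 grows only like $\log(1/\alpha)$.

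EXAMPLE 4.3 (The meaning of $\kappa$). Consider a stationary ergodic Markov chain with continuous marginal distribution. Compare it with the random walk that has the same initial law and the same marginal law of increments. Their Kullback–Leibler divergence is $T$ times the mutual information $I(X_0;X_1-X_0)$. Apply the data processing inequality to $\{\widehat r_T\le r\}$ with $r>r_0$. Theorem 2.1 and Lemma A.4 give

$$I(X_0;X_1-X_0)\ge\frac12\log\frac2{1+r_0}.$$

For independent observations with finite differential entropy $H$, this reads $H(X_1-X_0)\ge H(X_1)+\frac12\log2$. That is the entropy power inequality for $X_1$ and $-X_0$. Theorem 2.1 can thus be viewed as a finite-sample form of that inequality for dependent data.

**5. Conclusion and extensions.** A single rank autocorrelation, calibrated by permutation and computed on dyadic time scales, attains the minimax constants of Theorems 3.2 and 3.3. In Theorems 3.2(i) and 3.3, the least favorable null and alternative are Gaussian and linear. In those regimes, ignorance of the regression function and of the null increment distribution costs nothing to first order.

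Several questions remain open.

- Our exact constants concern small error probabilities. At a fixed level and power we obtain the minimax sample size only up to a constant factor, and we do not claim that the test attains the local power envelope.
- The full error curve is found for $\mathcal G(\rho)$ with $\rho$ fixed, and not for $\mathcal M(\rho)$.
- The chain used for the lower bound in Theorem 3.2(ii) is not of the additive form (1.1), so that constant may be smaller for subclasses of (1.1).
- General serially correlated increments and multivariate series are not covered. The proof of Theorem 2.1 relies on exchangeability and on the ordering of the real line.

## APPENDIX

We keep the notation $\delta=\delta_T$, $I_a$, $\mathcal A$, $k$, $m_a$ and $q$ from the proof of Theorem 2.1.

The first lemma is a version of the injectivity of the sweep map, proved for integer steps by Thomas and Williams (2018). Assaf, Forman and Pitman (2015) study a closely related transform of simple walks. We include a proof for completeness; a similar contraction idea appears in McCammond, Thomas and Williams (2019).

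LEMMA A.1. *Let $v_1,\dots,v_N$ sum to zero, with no nonempty proper subset summing to zero. For an $N$-cycle $\pi$, let $x_{\pi(j)}=x_j+v_j$. Then $\pi$ is determined by the ranking of $(x_j)$, and also by the ranking of $(x_j+v_j)$.*

PROOF. The $x_j$ are distinct. Suppose that $\pi$ and $\pi'$ have levels $x$ and $x'$ with the same ranking. For every $j$,

$$x_{\pi(j)}-x'_{\pi'(j)}=x_j-x'_j .$$

Squaring and summing gives $\sum_jx_{\pi(j)}x'_{\pi'(j)}=\sum_jx_jx'_j$. The rearrangement inequality is strict for similarly ordered vectors with distinct entries, so $\pi=\pi'$. For the second claim, apply the first to the steps $-v_j$, the cycle $\pi^{-1}$ and the levels $x_j+v_j$. □

LEMMA A.2. *We have*

$$\max_iz_i^2\le2\log N,\qquad N-2(1+\log N)\le\sum_iz_i^2\le N .$$

*Moreover, $k^2\log N\le CN\delta$ and $q\le(\delta e^{C\delta}/\sqrt{2\pi e})^N$.*

PROOF. The function $h(p)=\{\Phi^{-1}(p)\}^2$ is convex, symmetric about $1/2$, and has integral one. For $p\le1/2$ it satisfies $h(p)\le2\log\{1/(2p)\}$, which gives the first bound. The midpoint rule gives $\sum z_i^2\le N$. The trapezoidal rule gives

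$$\frac1N\sum_iz_i^2\ge\int_{1/(2N)}^{1-1/(2N)}h(p)\,dp\ge1-\frac{2(1+\log N)}N .$$

Next, $k\le2\sqrt{2\log N}/\delta+2$, so $k^2\log N\le C\delta^{-2}\log^2N=CN\delta$.

For any $z_i\in I_a$,

$$\frac{m_a-1}N\le\int_{I_a}\varphi\le\delta\varphi(z_i)e^{\delta|z_i|}.$$

If $m_a\ge2$, then $\{m_a/(m_a-1)\}^{m_a}\le4$. If $m_a=1$, then $1/N\le\sqrt{2\pi}\,\varphi(z_i)$. In both cases

$$\Bigl(\frac{m_a}N\Bigr)^{m_a}\le\frac4\delta\prod_{i:\,z_i\in I_a}\delta\varphi(z_i)e^{\delta|z_i|}.$$

The method of types gives $\prod m_a!/N!\le(N+1)^k\prod(m_a/N)^{m_a}$ [Cover and Thomas (2006), Theorem 11.1.3]. Using $\sum|z_i|\le N$ and the lower bound on $\sum z_i^2$, we obtain

$$q\le eN^2\Bigl\{\frac{4(N+1)}\delta\Bigr\}^k\Bigl(\frac{\delta e^\delta}{\sqrt{2\pi e}}\Bigr)^N.$$

The logarithm of the prefactor is at most $Ck\log N\le CN\delta$. □

LEMMA A.3. *For $s>0$ and a nonempty monotone set $\Gamma\subset\mathcal A^2$, there are probability vectors $f_\Gamma,h_\Gamma$ on $\mathcal A$ such that*

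$$\sqrt{f_\Gamma(a)h_\Gamma(b)}\ge\frac\delta{\sqrt{2\pi}\,s+\delta}\exp\Bigl\{-\frac{(a+b)^2}{8s^2}\Bigr\}\qquad\text{for all }(a,b)\in\Gamma.$$

PROOF. Choose a nondecreasing function whose graph, with its jumps filled in, contains $\Gamma$. Let $U$ be a primitive of this function and $U^*$ its convex conjugate. Then $ab\le U(a)+U^*(b)$, with equality on $\Gamma$.

On the first and second projections of $\Gamma$, respectively, define

$$f(a)=\exp\Bigl\{-\frac{a^2+2U(a)}{4s^2}\Bigr\},\qquad h(b)=\exp\Bigl\{-\frac{b^2+2U^*(b)}{4s^2}\Bigr\},$$

and set both functions to zero elsewhere on $\delta\mathbb Z$. Then

$$\sqrt{f(a)h(b)}\le\exp\{-(a+b)^2/(8s^2)\}$$

everywhere, with equality on $\Gamma$.

Extend $f$ and $h$ to be constant on each interval $I_a$. For all real $x,y$,

$$\sqrt{f(x)h(y)}\le H\Bigl(\frac{x+y}2\Bigr),\qquad H(m)=\exp\Bigl\{-\frac{(|m|-\delta/2)_+^2}{2s^2}\Bigr\}.$$

The Prékopa–Leindler inequality states that such a pointwise bound implies $(\int f\int h)^{1/2}\le\int H$ [Gardner (2002)]. Hence

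$$\delta\Bigl\{\sum_af(a)\sum_bh(b)\Bigr\}^{1/2}\le\sqrt{2\pi}\,s+\delta .$$

Normalizing $f$ and $h$ to sum to one proves the lemma. □

LEMMA A.4. *For a stationary ergodic process with continuous marginal distribution, $\widehat r_T\to r_0$ almost surely. In $\mathcal M(\rho)$ we have $r_0\le\rho$. For each $\rho_1<1$, $\widehat r_T-r_0\to0$ in probability uniformly over $\mathcal M(\rho_1)$.*

PROOF. The vectors $(Z_t)$ and $(\zeta_t)$ are similarly ordered. Thus $N^{-1}\sum(Z_t-\zeta_t)^2$ is the squared quadratic Wasserstein distance between their empirical distributions.

Both empirical distributions converge to $N(0,1)$, weakly and in second moment. For $(Z_t)$ this follows from the definition and Lemma A.2. For $(\zeta_t)$ it holds almost surely by the ergodic theorem. The distance therefore tends to zero, and the Cauchy–Schwarz inequality gives

$$\widehat r_T=\frac1N\sum_{t=1}^T\zeta_{t-1}\zeta_t+o(1)\to r_0 .$$

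Condition (3.2) gives $r_0\le\rho$. By the Markov property it also gives, for $j\ge1$,

$$|\operatorname{Cov}\{f(\zeta_0,\zeta_1),f(\zeta_j,\zeta_{j+1})\}|\le\rho^{j-1}\operatorname{Var}f(\zeta_0,\zeta_1).$$

Each $\zeta_t$ is standard normal, and $\operatorname{Var}(\zeta_0\zeta_1)\le3$. Along any sequence of processes in $\mathcal M(\rho_1)$, Chebyshev's inequality can therefore replace the ergodic theorem in the argument above. This proves uniformity. □

LEMMA A.5. *For every $0<\eta\le1$ there is $\epsilon\in(0,1)$ such that*

$$P(\widehat r_T>1-\epsilon)\le(\rho+\eta)^T$$

*for all $T\ge1$, all $0\le\rho<1$ and all processes in $\mathcal M(\rho)$.*

PROOF. Fix an integer $K\ge2/\eta$, and divide the line into $K$ intervals of marginal probability $1/K$. Put $\epsilon=\tau^3$, with $\tau$ to be chosen.

If $\widehat r_T>1-\epsilon$, then $\sum(Z_t-Z_{t-1})^2\le2\epsilon N$. Since $|z_i-z_j|\ge\sqrt{2\pi}\,|i-j|/N$, it follows that $\sum(R_t-R_{t-1})^2\le\tau^3N^3$. So at most $\tau N$ steps change the rank by more than $\tau N$.

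Each boundary between intervals splits the ranks into a lower and an upper part. A step that crosses it and changes the rank by at most $\tau N$ must start at one of at most $2\tau N$ ranks. Each rank starts at most one step. The series therefore changes interval at most $2K\tau N\le\gamma T$ times, where $\gamma=4K\tau$.

Let $\mathsf P$ be the transition operator of $\{S_t\}$ on $L^2$ of its stationary law, and let $\Pi$ be the projection onto constants. Condition (3.2) says that $\|\mathsf P-\Pi\|\le\rho$. Let $A_1,\dots,A_K$ be the preimages of the intervals under $\psi$. The block diagonal operator $\sum_i1_{A_i}\mathsf P1_{A_i}$ has norm at most $\rho+1/K$, while $\|\mathsf P\|\le1$. Hence the probability of no change of interval outside a given set of $d$ times is at most $(\rho+1/K)^{T-d}$.

Take $\gamma<1$ and $d=\lfloor\gamma T\rfloor$. Then

$$P(\widehat r_T>1-\epsilon)\le\binom Td\Bigl(\rho+\frac1K\Bigr)^{T-d}\le\Bigl\{\Bigl(\frac{eK}\gamma\Bigr)^\gamma\Bigl(\rho+\frac\eta2\Bigr)\Bigr\}^T.$$

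It remains to choose $\tau$ so small that $(eK/\gamma)^\gamma\le1+\eta/4$. □

LEMMA A.6. *For $0<r<1$, the number of rank vectors $(R_0,\dots,R_T)$ with $\widehat r_T>r$ is at most $T!\,(\sqrt{1-r^2}+C\delta)^T$.*

PROOF. For such a vector, $\sum_{t=0}^T(Z_t-rZ_{t-1})^2\le N(1-r^2)$. Its rounded scores $w_t$ therefore satisfy

$$\sum_{t=1}^T(w_t-rw_{t-1})^2\le Ns^2,\qquad s=\sqrt{1-r^2}+\delta .$$

For every real $y$, we have $\sum_{w\in\delta\mathbb Z}e^{-(w-y)^2/(2s^2)}\le1+\sqrt{2\pi}\,s/\delta$. Summing successively over $w_T,\dots,w_0$ shows that the number of such words is at most

$$e^{N/2}\sum_{w\in\mathcal A^N}\exp\Bigl\{-\sum_{t=1}^T\frac{(w_t-rw_{t-1})^2}{2s^2}\Bigr\}\le ke^{N/2}\Bigl(1+\frac{\sqrt{2\pi}\,s}\delta\Bigr)^T.$$

Each word comes from at most $\prod m_a!=q\,T!$ rank vectors. By Lemma A.2, the total is at most $T!\,e^{CN\delta}(s+\delta)^T$, which proves the claim. □
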